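# THE EXACT CONVERGENCE THRESHOLD OF A NEURODYNAMIC MODEL WITH AVERAGED MULTIPLIERS FOR WEAKLY CONVEX PROBLEMS WITH CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

In this paper we determine how much non-convexity is tolerated by the recurrent neural network of Malek and Hosseinipour-Mahani, which averages the multiplier with its projected update. Any averaging weight $0<\theta<1$ is allowed. We consider smooth problems with convex constraints and a $\rho$-weakly convex objective, for which the constraint part of the Lagrangian at a KKT point is $\sigma$-strongly convex. We give an explicit threshold $\sigma_\theta(\rho)$. Above it, every trajectory with non-negative initial multipliers converges to the global solution. Below it, this fails for a quadratic problem in at most three variables. For the original weight $\theta=1/2$, the published convergence condition is shown to be insufficient, even for Z-matrix problems with a unique KKT point. For balls and half-spaces, the best valid replacement for its factor $1/2$ is $1/4$.

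## 1. INTRODUCTION

Several recurrent neural network (RNN) models for minimizing $f(x)$ subject to $g(x)\le0$ differ only in the multiplier that enters the equation for $x$. They use $(1-\theta)\lambda+\theta(\lambda+g(x))^+$ for some weight $\theta$. The weight $\theta=1$ gives the augmented Lagrangian network of Gao [5]. Its convergence on convex problems is well understood [3, 8, 12, 13]. The weight $\theta=0$ corresponds to the projection network of Xia et al. [16], analyzed under definiteness conditions on the Hessian of the Lagrangian. Hu [6] studied local stability of related models on non-convex problems.

In discrete time, the extrapolation parameter of the Chambolle–Pock method plays a similar role. Convergence for parameters below one was established recently for convex problems with bilinear coupling [1, 14]. A weakly convex version [18] assumes strong concavity in the dual variable, which a Lagrangian does not have.

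Malek and Hosseinipour-Mahani [9] introduced the weight $\theta=1/2$ in order to solve non-convex quadratic problems with Z-matrices. Their Theorem 3.9 asserts global convergence when the equilibria satisfy

$$A_f+\tfrac12\sum_i\lambda_i^*A_{g_i}\succeq0, \tag{1}$$

where $A_f$ and $A_{g_i}$ are the Hessians. Its proof also uses $A_{g_i}\succeq0$. Thus the curvature of the constraints is meant to pay for the non-convexity of the objective. We ask exactly how much curvature is needed.

We answer this question for every $0<\theta<1$, in terms of the weak convexity modulus $\rho$ of $f$ and the strong convexity modulus $\sigma$ of $\lambda^{*T}g$. For $\theta=1/2$ the threshold is

$$\sigma_{1/2}(\rho)=\begin{cases}2\rho,&\rho\le2/3,\\ 2\rho+16\big(\sqrt{3(2+\rho)/8}-1\big)^2,&2/3\le\rho\le4,\\ 4(\rho-1),&\rho\ge4.\end{cases}$$

For $\theta=1$, the usual distance argument works whenever $\sigma>2\rho$. So in the worst case averaging reduces the tolerated non-convexity. For $2\rho<\sigma<\sigma_\theta(\rho)$ the network can oscillate forever although the problem has only one KKT point.

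Section 2 defines the problem class and the threshold. Section 3 states the results on the dynamical system. Section 4 gives the examples that prove sharpness and disprove the sufficiency of (1), and Section 5 concludes. The two long proofs are in the Appendix.

## 2. PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean norm, $z^+$ for the componentwise positive part, and $\|x\|_M^2=x^TMx$ for any symmetric matrix $M$. Consider

$$\min f(x)\qquad\text{s.t.}\qquad g_i(x)\le0,\quad i=1,\dots,m. \tag{2}$$

Throughout, $f,g_i:\mathbb R^n\to\mathbb R$ have locally Lipschitz gradients, every $g_i$ is convex, and $0<\theta<1$. Put $L(x,\lambda)=f(x)+\lambda^Tg(x)$ and $Y=\mathbb R^n\times\mathbb R^m_+$.

**Definition 2.1.** Let $P,\Sigma\succeq0$. Problem (2) has *type* $(P,\Sigma)$ at a KKT point $(x^*,\lambda^*)$ if the functions

$$f(x)+\tfrac12\|x\|_P^2\qquad\text{and}\qquad\lambda^{*T}g(x)-\tfrac12\|x\|_\Sigma^2$$

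are convex. Type $(\rho,\sigma)$ means type $(\rho I,\sigma I)$.

These are the usual notions of weak and strong convexity (Vial [15]). For a quadratic problem one may take $\Sigma=\sum_i\lambda_i^*A_{g_i}$, and then (1) says that the type is $(\Sigma/2,\Sigma)$. As in [9], a quadratic problem is a *Z-matrix problem* if all off-diagonal Hessian entries and all linear coefficients of $f$ and the $g_i$ are non-positive.

**Definition 2.2.** For $\rho\ge0$ put $K=(1-\theta)(1+\theta\rho)$ and

$$\sigma_\theta(\rho)=\begin{cases}2\rho,&\rho\le\dfrac{\theta}{1-\theta^2},\\[2mm] 2\rho+\dfrac{2}{\theta^3}\Big(\sqrt{(1+\theta)K}-1\Big)^2,&\dfrac{\theta}{1-\theta^2}\le\rho\le\dfrac2{1-\theta},\\[2mm] \dfrac{2(\rho-1)}\theta,&\rho\ge\dfrac2{1-\theta}.\end{cases}$$

The two break points correspond to $K=1/(1+\theta)$ and $K=1+\theta$.

**Lemma 2.3.** Let $b(\alpha,\rho)=\sqrt{K(1+\alpha)}-\sqrt\alpha$. Then

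$$\sigma_\theta(\rho)=2\rho+2\theta^{-2}\inf_{0<\alpha<1/\theta}b(\alpha,\rho)^2 .$$

Moreover, $\sigma_\theta(\rho)<2\rho/\theta$ for $\rho>0$.

*Proof.* If $K\le1/(1+\theta)$, then $b$ vanishes at $\alpha=K/(1-K)\le1/\theta$. Otherwise $b>0$ on $[0,1/\theta]$, and $b$ decreases exactly while $(K-1)\alpha<1$. For $K\le1+\theta$ the minimum is $(\sqrt{(1+\theta)K}-1)/\sqrt\theta$, attained at $\alpha=1/\theta$. For $K\ge1+\theta$ it is $\sqrt{K-1}$, attained at $\alpha=1/(K-1)$. This gives the formula.

The last inequality is clear on the two outer ranges. It extends to the middle range because $\sigma_\theta$ is convex there. □

## 3. DYNAMICAL SYSTEM

### 3.1. Neurodynamic model

We study the RNN model

$$\dot x=-\nabla_xL(x,\nu),\qquad \dot\lambda=(\lambda+g(x))^+-\lambda,\qquad \nu=\lambda+\theta\dot\lambda. \tag{3}$$

For $\theta=1/2$ this is model (11) of [9]. The vector field is locally Lipschitz. Since $\dot\lambda\ge-\lambda$, the set $Y$ is forward invariant, and $\nu\ge0$ on $Y$.

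**Definition 3.1.** Model (3) *solves* problem (2) if every trajectory starting in $Y$ exists for all $t\ge0$ and converges to a KKT point whose $x$-part is a global minimizer.

### 3.2. Equilibrium points and the global solution

The equilibria of (3) are exactly the KKT points. Put $w=\dot\lambda-g=(-\lambda-g)^+$ and $S=\lambda^Tw$. Since $w^T(\lambda+\dot\lambda)=0$, we have

$$w^T\dot\lambda=-S,\qquad g^T\dot\lambda=\|\dot\lambda\|^2+S. \tag{4}$$

**Lemma 3.2.** Let (2) have type $(P,\Sigma)$, and put $V=\frac12\|x-x^*\|^2+\frac12\|\lambda-\lambda^*\|^2$. Along trajectories in $Y$,

$$\dot V\le-\|x-x^*\|^2_{\Sigma/2-P}-\theta\|\dot\lambda\|^2+(1-\theta)S. \tag{5}$$

If $\Sigma\succ2P$, then $x^*$ is the unique global minimizer and every equilibrium has $x=x^*$.

*Proof.* Normalize $x^*=0$ and $f(0)=0$. By Definition 2.1, for all $z\in\mathbb R^n$ and $\mu\ge0$,

$$L(z,\nu)\ge q_t(z):=L(x,\nu)-\dot x^T(z-x)-\tfrac12\|z-x\|_P^2, \tag{6}$$

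$$L(z,\lambda^*)\ge\tfrac12\|z\|^2_{\Sigma-P},\qquad L(0,\mu)\le0. \tag{7}$$

Taking $z=0$ in (6) and using (7) gives $x^T\dot x\le-\|x\|^2_{\Sigma/2-P}-(\nu-\lambda^*)^Tg$. Hence

$$\dot V\le-\|x\|^2_{\Sigma/2-P}+(\lambda-\lambda^*)^Tw-\theta g^T\dot\lambda .$$

Now (4) and $\lambda^{*T}w\ge0$ give (5). The last assertions follow from (7), and from (5) at an equilibrium, where $S=0$. □

**Remark 3.3.** For $\theta=1$ the term $S$ disappears from (5), so $\sigma>2\rho$ gives $x(t)\to x^*$ by the standard argument. For $\theta<1$ it is the main obstacle, even on convex problems. For instance, take a linear program and a state where $\lambda_i+g_i<0$ for a non-constant $g_i$. The symmetric part of the Jacobian of (3) then has a zero diagonal block and a non-zero off-diagonal block. It is therefore indefinite, and the Jacobian argument of [9] does not apply.

### 3.3. Convergence analysis

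**Theorem 3.4.** Model (3) solves (2) in each of the following cases.

(i) The objective is convex and a KKT point exists.

(ii) The problem has type $(P,\Sigma)$, where $P=\operatorname{diag}(\rho_k)$ and $\Sigma=\operatorname{diag}(\sigma_k)$ in some orthonormal basis, and there is $\alpha\in(0,1/\theta)$ with

$$\varepsilon_k:=\sigma_k/2-\rho_k-\theta^{-2}b(\alpha,\rho_k)^2>0,\qquad k=1,\dots,n.$$

*Proof.* See Appendix. □

The main result is the following.

**Theorem 3.5.** Let $\rho>0$ and $\sigma\ge0$.

(i) If $\sigma>\sigma_\theta(\rho)$, model (3) solves every problem of type $(\rho,\sigma)$.

(ii) If $\sigma<\sigma_\theta(\rho)$, it fails to solve some quadratic problem of type $(\rho,\sigma)$ with $n\le3$. The constraints of this problem are one ball and finitely many half-spaces, and the Slater condition holds.

(iii) If $\rho>\theta/(1-\theta^2)$, the problem in (ii) can be chosen to have a unique KKT point and a non-constant periodic trajectory in $Y$. If $\rho\ge2/(1-\theta)$, it can be chosen so that, in addition, all trajectories from a non-empty open subset of $Y$ fail to converge.

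*Proof.* Part (i) follows from Theorem 3.4 and Lemma 2.3. Parts (ii) and (iii) are proved in Examples 4.1 and 4.2. □

**Corollary 3.6.** Let $\theta=1/2$. Let (2) be quadratic with a KKT point $(x^*,\lambda^*)$, and put $\Sigma=\sum_i\lambda_i^*A_{g_i}$.

(i) If the constraints are balls and half-spaces and $A_f+\frac14\Sigma\succeq0$, then (3) solves (2). No larger constant can replace $1/4$.

(ii) For arbitrary convex quadratic constraints, (3) solves (2) if $\Sigma\succ0$ and $A_f+\frac16\Sigma\succeq0$.

*Proof.* In (i) we have $\Sigma=\sigma I$, and the type is $(\sigma/4,\sigma)$. Apply Lemma 2.3 and Theorem 3.5, or Theorem 3.4 (i) if $\sigma=0$. The constant is best possible by Example 4.2, since $\sigma_{1/2}(\rho)/\rho\to4$ as $\rho\to\infty$.

In (ii) take $P=\Sigma/6$ and $\alpha=1$. Then $b^2=(\sqrt{1+\rho_k/2}-1)^2<\rho_k/2$, so $\varepsilon_k>3\rho_k-\rho_k-2\rho_k=0$. □

**Remark 3.7.** Multiplying $f$ by $s>0$ changes type $(\rho,\sigma)$ into $(s\rho,s\sigma)$. So whenever $\sigma>2\rho$, convergence is restored by scaling the objective until $\rho\le\theta/(1-\theta^2)$.

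### 3.4. Periodic trajectories

The oscillations are produced by many half-spaces that touch a circle. Fix $\rho>0$ and a number $u>1$ with $u\ge K$. Put

$$\omega=\frac{\sqrt{u-1}}\theta,\quad h=\frac Ku,\quad k=\frac{(1-h)\omega^2}\theta,\quad \kappa=\rho+\frac{(u-1)\big((1+\theta)K-u\big)}{\theta^3u}, \tag{8}$$

and assume $\kappa>0$. Write $x=(z,\xi)\in\mathbb C\times\mathbb R^d$, with $\mathbb C=\mathbb R^2$, and let

$$f(x)=-\tfrac\rho2|z|^2-\Lambda(\operatorname{Re}z+\operatorname{Im}z)+f_0(\xi),$$

where $f_0$ is quadratic. Let $\Gamma=\{|z|=R,\ \xi=\xi_0\}$ with $R>0$ and $n_0:=-\nabla f_0(\xi_0)\ne0$. Fix $0<\beta\le\|n_0\|/2$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. The constraints are as follows.

(a) One convex quadratic constraint $g_0\le0$, with $g_0<0$ on $\Gamma$.

(b) If $k>0$, the constraints $g_1=\sqrt k\operatorname{Re}z\le0$ and $g_2=\sqrt k\operatorname{Im}z\le0$. If $k=0$, these are omitted and $\Lambda=0$.

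(c) The $2dN$ constraints $Nw_j\le0$, where $w_j$ runs through the affine functions

$$\kappa R\big(\operatorname{Re}(e^{-i\phi}z)-R\big)+(n_0\pm\beta e_l)^T(\xi-\xi_0),\qquad \phi\in\tfrac{2\pi}N\mathbb Z,\quad 1\le l\le d. \tag{9}$$

**Proposition 3.8.** If $N$ is large, and $\Lambda$ is large when $k>0$, then (3) has a non-constant periodic trajectory in $Y$. If $k=0$, there is also a non-empty open subset of $Y$ from which no trajectory converges.

*Proof.* See Appendix. □

## 4. EXAMPLES

A problem of type $(\rho,\sigma)$ also has type $(\rho,\sigma')$ for $0\le\sigma'<\sigma$. In proving Theorem 3.5 (ii) and (iii), we may therefore take $\sigma$ close to $\sigma_\theta(\rho)$.

**Example 4.1.** (A spurious equilibrium) Let $\rho\le\theta/(1-\theta^2)$ and $\rho<\sigma<2\rho$. Consider

$$\min\ -\tfrac\rho2x^2-(\sigma-\rho)x\qquad\text{s.t.}\qquad\tfrac12(x^2-1)\le0.$$

The problem has type $(\rho,\sigma)$ at the KKT point $(1,\sigma)$. The point $(-1,2\rho-\sigma)$ is also an equilibrium, and $f(-1)>f(1)$.

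**Example 4.2.** (Oscillation up to the threshold) Let $\rho>\theta/(1-\theta^2)$ and $2\rho<\sigma<\sigma_\theta(\rho)$. Take

$$u=\max\big\{\sqrt{(1+\theta)K},\,K\big\}>1.$$

Substitution in (8) gives $\kappa=\sigma_\theta(\rho)/2$. Also, $k=0$ exactly when $\rho\ge2/(1-\theta)$.

Choose $\gamma\in(\sigma/2,\kappa)$, and then $\beta\le1/2$ and $R$ so small that

$$(1+\beta)\gamma<\kappa,\qquad \tfrac\sigma2(1+\gamma^2R^2)<\gamma .$$

Use the construction of Section 3.4 with

$$d=1,\qquad f_0(\xi)=-\xi,\qquad \xi_0=-\gamma R^2,\qquad g_0=\xi+\tfrac\sigma2(|z|^2+\xi^2).$$

Then $g_0<0$ on $\Gamma$, and $w_j(0)\le((1+\beta)\gamma-\kappa)R^2<0$.

The origin is a KKT point with $\lambda_0^*=1$, and with $\lambda^*_1=\lambda^*_2=\Lambda/\sqrt k$ if $k>0$. The type is $(\rho,\sigma)$. The active gradients are independent, so this KKT point is unique by Lemma 3.2. The point $-s(1,1,1)$ is strictly feasible for small $s>0$. Proposition 3.8 now completes the proof of Theorem 3.5.

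**Example 4.3.** (A Z-matrix problem satisfying (1)) Let $\theta=1/2$ and

$$f=-5(x_1^2+x_2^2+x_3^2)+\tfrac12x_4^2,\qquad g_0=\tfrac12\big(x_1^2+x_2^2+x_3^2+(x_4-1122)^2-51^2\big).$$

Here $\rho=10$ and $K=3$. Taking $u=3$ gives $k=0$ and $\kappa=18$.

Let $z$ be the component of $(x_1,x_2,x_3)$ orthogonal to $(1,1,1)$, and let $\xi=\big((x_1+x_2+x_3)/\sqrt3,\ x_4\big)$. Add the constraints (c) with

$$R=1,\qquad \beta=0.1,\qquad \xi_0=(-3,\ 1071.1),\qquad n_0=(-30,\ -1071.1).$$

On $\Gamma$ we have $g_0=-0.095$. The first three coefficients of each $w_j$ are at most $18\sqrt{2/3}-29.9/\sqrt3<0$, and the fourth is negative. So this is a Z-matrix problem with convex constraints.

At $x^*=(0,0,0,1071)$ we have $w_j(x^*)\le-18-90+107.11+0.3<0$. Hence $x^*$ is a KKT point with $\lambda_0^*=21$, and increasing $x_4$ slightly gives a Slater point. Since $21>2\rho$, this is the only equilibrium. It satisfies (1) strictly:

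$$A_f+\tfrac12\lambda_0^*A_{g_0}=\operatorname{diag}(0.5,\ 0.5,\ 0.5,\ 11.5).$$

Thus the hypotheses of [9, Theorem 3.9] hold, with $\aleph=\{(x,\lambda)\in Y:\lambda_0\ge20\}$ in the notation used there. Yet for large $N$, Proposition 3.8 gives a periodic trajectory and an open set of non-convergent initial points. The global convergence assertion of that theorem is therefore false. With the unmodified weight $\theta=1$, every trajectory in $Y$ satisfies $x(t)\to x^*$, by Remark 3.3.

## 5. CONCLUSION

For weakly convex objectives and convex constraints, the curve $\sigma=\sigma_\theta(\rho)$ is the exact boundary of guaranteed global convergence of the averaged model. For small $\rho$, it coincides with the boundary below which spurious equilibria can occur. For larger $\rho$, periodic trajectories appear first. Scaling down the objective removes them whenever $\sigma>2\rho$.

## FUTURE WORK

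We have not treated the borderline case $\sigma=\sigma_\theta(\rho)$ with $\rho>0$. For general ellipsoids, Corollary 3.6 only places the best constant in $[1/6,1/4]$. Our periodic examples use many strongly scaled linear constraints. The exact threshold for a fixed number of constraints, or within the Z-matrix class, is left open.

## APPENDIX

### Proof of Theorem 3.4

We build a Lyapunov functional with memory. It uses Fukushima's regularized gap function [4] and an averaged lower model in the manner of Nesterov's estimate functions [10]. The weights were suggested by Popov and Zames–Falb multipliers [7, 17], but no result from that theory is needed.

Normalize $x^*=0$ and $f(0)=0$, and use coordinates in which $P$ and $\Sigma$ are diagonal. In case (i), take $P=\Sigma=0$ and $\alpha=(1-\theta)/\theta$, so that $b=\varepsilon_k=0$. Fix a trajectory in $Y$. Below, $L$ without arguments means $L(x,\lambda)$.

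*Step 1: Two identities.* Put

$$\psi=\max_{\mu\ge0}\big\{g^T(\mu-\lambda)-\tfrac12\|\mu-\lambda\|^2\big\}=\tfrac12\|g\|^2-\tfrac12\|w\|^2 .$$

By (4), $\dot\psi=\dot\lambda^T\dot g-S$. Also $\nabla_xL(x,\lambda)^T\dot x=-\|\dot x\|^2-\theta\dot\lambda^T\dot g$. Hence

$$\frac d{dt}(L+\theta\psi)=-\|\dot x\|^2+\|\dot\lambda\|^2+(1-\theta)S. \tag{10}$$

With $q_t$ from (6), define quadratic functions $Q_t$ with Hessian $-P$ by

$$\theta\,\partial_tQ_t=q_t-Q_t .$$

Here $Q_0$ has the same value and gradient at $x(0)$ as $L(\cdot,\lambda(0))$. The difference $\Delta_t(z)=L(z,\lambda(t))-Q_t(z)$ satisfies $\Delta_0\ge0$. Since $\nu=\lambda+\theta\dot\lambda$, it also satisfies

$$\theta\,\partial_t\Delta_t(z)=L(z,\nu)-q_t(z)-\Delta_t(z)\ge-\Delta_t(z),$$

with equality at $z=x(t)$. Thus $\Delta_t\ge0$ everywhere.

Put $T=I+\theta P$ and

$$D=\Delta_t(x(t))\ge0,\qquad v=-T^{-1}\nabla Q_t(x(t)),\qquad y=x-\theta v .$$

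Differentiation gives $\theta\dot v=\dot x-v$ and $\dot y=v$. It also gives $\dot D=-D/\theta+(\nabla_xL(x,\lambda)+Tv)^T\dot x$. Therefore

$$\frac d{dt}(D+\theta\psi)=-D/\theta-\|\dot x\|^2+v^TT\dot x-\theta S. \tag{11}$$

*Step 2: A decreasing functional.* Let $\gamma=(1-\theta)(1+\alpha)$ and

$$E_0=V+\gamma(D+\theta\psi)+(\alpha-\gamma)(L+\theta\psi).$$

We have $1+\alpha-\gamma=\theta(1+\alpha)$, so the terms in $S$ from (5), (10) and (11) cancel. This leaves

$$\dot E_0\le-\|x\|^2_{\Sigma/2-P}-\alpha\|\dot x\|^2+\gamma v^TT\dot x-(1-\theta\alpha)\|\dot\lambda\|^2 .$$

In each coordinate, omitting the index $k$, put $a=\sqrt\alpha$, $c=\sqrt{\gamma T}$ and $b=c-a=b(\alpha,\rho)$. Define

$$\Psi=\tfrac\theta2(a^2-b^2)v^2+\tfrac b\theta(cy^2-ax^2).$$

Using $\theta\dot v=\dot x-v$, $\dot y=v$ and $y=x-\theta v$, expansion gives

$$\alpha\dot x^2+\tfrac{b^2}{\theta^2}x^2-c^2v\dot x=\big(a\dot x-cv+\tfrac b\theta x\big)^2+\dot\Psi .$$

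Hence $E=E_0+\sum_k\Psi_k$ satisfies

$$\dot E\le-\sum_k\Big[\varepsilon_kx_k^2+\big(a\dot x_k-c_kv_k+\tfrac{b_k}\theta x_k\big)^2\Big]-(1-\theta\alpha)\|\dot\lambda\|^2. \tag{12}$$

*Step 3: Coercivity.* Rewrite

$$E_0=V+\theta\alpha(L+\psi)+\gamma D-(1-\theta)L.$$

Choosing $\mu=\lambda^*$ in the definition of $\psi$ and using (7), we get

$$L+\psi\ge\tfrac12\|x\|^2_{\Sigma-P}-\tfrac12\|\lambda-\lambda^*\|^2 .$$

Next, $Q_t(0)\le L(0,\lambda)\le0$ and $Q_t(0)=L-D+v^TTx-\frac12\|x\|_P^2$. So $-L\ge-D+v^TTx-\frac12\|x\|_P^2$. Since $\gamma\ge1-\theta$ and $D\ge0$,

$$E\ge\tfrac12(1-\theta\alpha)\|\lambda-\lambda^*\|^2+\sum_k\Phi_k,$$

where in each coordinate

$$\Phi=\tfrac12\big(1+\theta\alpha(\sigma-\rho)-(1-\theta)\rho\big)x^2+Kvx+\Psi .$$

Now use $K=c^2/(1+a^2)$, $\theta(1-\theta)\rho=K-1+\theta$ and $\theta^2\alpha(\sigma-\rho)\ge2a^2b^2$. These give

$$\begin{aligned}2\theta\Phi&\ge(1-K+2b^2+2a^2b^2)x^2+2(K-2bc)\theta vx+c^2\theta^2v^2\\&=\Big(c\theta v+\Big(\frac c{1+a^2}-2b\Big)x\Big)^2+\Big[\Big(\frac{1+a^3b}{1+a^2}\Big)^2+a^2b^2\Big]x^2 .\end{aligned}$$

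The square bracket is positive and $c>0$. So $\Phi$ is positive definite in $(x,v)$.

Consequently $x$, $\lambda$ and $v$ are bounded, and the trajectory exists for all $t\ge0$. Moreover $E(t)$ converges, and every term on the right of (12) is integrable.

*Step 4: Convergence.* The functions $x,\dot x,\dot\lambda,\dot v$ are Lipschitz in $t$, so Barbalat's lemma [7] applies to them. In both cases it gives $\dot\lambda\to0$. Uniqueness of the limit will follow from Opial's argument [11].

In case (i), the squares in (12) sum to $\alpha\theta^2\|\dot v\|^2$, so $\ddot y=\dot v\to0$. As $y$ is bounded, $v=\dot y\to0$, and hence $\dot x\to0$. All limit points are therefore KKT points. Here $E-V=\alpha(D+\theta\psi+\frac\theta2\|v\|^2)$ does not depend on the reference KKT point. Thus the difference of the squared distances from the trajectory to any two limit points converges. This forces the two points to coincide.

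In case (ii), we get $x\to0$ and then $\dot x\to0$. So each limit point $\bar\lambda$ of $\lambda(t)$ is a KKT multiplier for $x^*$. For small $s>0$, hypothesis (ii) also holds at the multiplier $(1-s)\lambda^*+s\bar\lambda$, with $(1-s)\Sigma$ in place of $\Sigma$. The function $E-V$ is unchanged by this substitution. Subtracting the two convergent functionals shows that $\lambda(t)^T(\bar\lambda-\lambda^*)$ converges.

If $\tilde\lambda$ is another limit point, then $\bar\lambda-\tilde\lambda$ is orthogonal to both $\bar\lambda-\lambda^*$ and $\tilde\lambda-\lambda^*$. Hence $\bar\lambda=\tilde\lambda$. Finally, $x^*$ is the global minimizer by Lemma 3.2. □

### Proof of Proposition 3.8

We compare (3) with a smooth system in which $x$ is confined to $\Gamma$. The auxiliary letters of the preceding proof are reused. Put $T=1+\theta\rho$ and $c=1/\theta$. Constants denoted by $C$ or $c_1$, and those implicit in $O(\cdot)$, do not depend on $N$ or on the radius $r$ introduced below.

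*Step 1: New variables.* Let $a_j=\nabla w_j$, and let $\ell_j$ be $N$ times the multiplier of the constraint $Nw_j\le0$. Put

$$m_j=(\ell_j+N^2w_j(x))^+,\qquad p=(p_z,p_\xi)=\sum_j\ell_ja_j,\qquad M=\sum_jm_ja_j,$$

$$\zeta=\sqrt k(\lambda_1+i\lambda_2)-\Lambda(1+i),\qquad y=\frac{z+\theta(p_z+\zeta)}T,\qquad q=\xi+\theta p_\xi .$$

If $k=0$, the variable $\zeta$ is zero and is dropped.

Suppose that $\lambda_0+g_0<0$, and that $\lambda_l+g_l>0$ for the constraints (b). Then $\dot\lambda_0=-\lambda_0$. For $U=(z,\xi,y,\zeta,q)$, model (3) becomes

$$\dot U=F(U)-\theta(M,0,0,0)+e,\qquad \dot\ell=m-\ell. \tag{13}$$

The term $e$ comes from $g_0$ and is $O(\lambda_0)$ near $\Gamma$. The map $F$ is affine and independent of $N$ and $\Lambda$:

$$\begin{aligned}F_z&=(\rho-\theta k+c-1)z-\theta\zeta-cKy,& F_\xi&=-\nabla f_0(\xi)-(c-1)(q-\xi),\\ F_y&=c(z-y),\qquad F_\zeta=kz,& F_q&=-\nabla f_0(\xi)-c(q-\xi).\end{aligned}$$

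We also consider (13) with $e=0$ and with $U$ and $\ell\ge0$ as independent variables. Put

$$p(U)=\big(c(Ty-z)-\zeta,\ c(q-\xi)\big).$$

The discrepancy $\Delta=p(U)-\sum_j\ell_ja_j$ then obeys $\dot\Delta=-\Delta$. Trajectories of (3) correspond to $\Delta=0$.

*Step 2: The system on the circle.* For $x\in\Gamma$, let $\theta\bar M(U)$ be the component of $(F_z,F_\xi)$ normal to $\Gamma$. The *reduced system* is

$$\dot U=F(U)-\theta(\bar M(U),0,0,0).$$

In the variables $\phi=\arg z$, $\hat y=y/z$ and $\hat\zeta=\zeta/z$, it reads

$$\dot\phi=-\operatorname{Im}(\theta\hat\zeta+cK\hat y),\quad \dot{\hat y}=c(1-\hat y)-i\dot\phi\hat y,\quad \dot{\hat\zeta}=k-i\dot\phi\hat\zeta,\quad \dot q=n_0-c(q-\xi_0).$$

By (8), it has the rotating solution

$$\dot\phi=\omega,\qquad \hat y_0=\frac1{1+i\theta\omega},\qquad \hat\zeta_0=\frac k{i\omega},\qquad q_0=\xi_0+\theta n_0 .$$

Along this solution $\bar M=(\kappa z,n_0)$, because $\rho-\theta k+c-1-ch=\theta\kappa$. Also $p(U)=(\kappa z/(1+i\omega),\,n_0)$.

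Put $W=(\hat y-\hat y_0,\hat\zeta-\hat\zeta_0,q-q_0)$. Then $\dot W=JW+O(\|W\|^2)$, where $J$ is a real matrix with $q$-block $-cI$. The remaining block is a rank-one perturbation, through $\dot\phi$, of multiplication by $-(c+i\omega)$ and $-i\omega$. Eliminating the variations of $\hat y$ and $\hat\zeta$ gives its characteristic equation

$$1-\frac{h(cs+c^2-\omega^2)}{(s+c)^2+\omega^2}+\frac{(1-h)\omega^2}{s^2+\omega^2}=0 .$$

If $k=0$, then $h=1$ and the characteristic polynomial is $s^2+cs+2\omega^2$. So $J$ is Hurwitz.

If $k>0$, then $0<h<1$ and the polynomial is

$$\Pi(s)=(s^2+\omega^2)\big(s^2+(2-h)cs+(1-h)c^2+(1+h)\omega^2\big)+(1-h)\omega^2\big((s+c)^2+\omega^2\big).$$

Here $\Pi(0)>0$, and

$$\operatorname{Im}\Pi(ij\omega)=cj\omega^3\big(4-3h-(2-h)j^2\big).$$

This is non-zero for every integer $j\neq0$, since $1<(4-3h)/(2-h)<2$. In both cases, therefore, $I-e^{2\pi J/\omega}$ is invertible.

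*Step 3: Comparison.* We adapt the monotonicity estimate for Yosida approximations [2]. Let $(U,\ell)$ solve (13) with $\ell\ge0$ and $e=O(1/N)$. Let $\bar U$ be a reduced solution close to the rotating one. Then

$$\bar M=s(\kappa\bar z,\ n_0+n'),\qquad \tfrac12\le s\le2,\qquad \|n'\|_1\le\beta/2 .$$

Since $w_j(\bar x)\le0$ and $m_jw_j(x)=N^{-2}m_j\dot\ell_j$, we have

$$M^T(x-\bar x)\ge N^{-2}\big(\|\dot\ell\|^2+\ell^T\dot\ell\big). \tag{14}$$

Put

$$G(x)=\kappa R(|z|-R)+n_0^T(\xi-\xi_0)+\beta\|\xi-\xi_0\|_\infty .$$

From (9) and $w_j\le N^{-2}\dot\ell_j$ we obtain

$$G\le\max_jw_j+\kappa R|z|\big(1-\cos\tfrac\pi N\big)\le N^{-2}\big(\|\dot\ell\|+C|z|\big).$$

Let $\varrho=(|z|-R,\ \xi-\xi_0)$, so that $\|\varrho\|\le C(|G|+\|\xi-\xi_0\|_\infty)$. Using $G=2G^+-|G|$, we find $c_1>0$ such that

$$\bar M^T(x-\bar x)\le s\big(G-\tfrac\beta2\|\xi-\xi_0\|_\infty\big)\le CN^{-2}\big(\|\dot\ell\|+|z|\big)-c_1\|\varrho\|. \tag{15}$$

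Let $\mathcal E=\|U-\bar U\|^2+\theta N^{-2}\|\ell\|^2$. Apply (14) and (15), and absorb the term linear in $\|\dot\ell\|$ into the quadratic one. This gives

$$\dot{\mathcal E}+2\theta c_1\|\varrho\|\le C\mathcal E+CN^{-2}.$$

On a time interval of bounded length starting at $t_0$, Gronwall's inequality yields

$$\sup\|U-\bar U\|^2+\int\|\varrho\|\,dt\le C\|U(t_0)-\bar U(t_0)\|^2+CN^{-2}\big(1+\|\ell(t_0)\|^2\big). \tag{16}$$

*Step 4: Estimates over a fixed time.* Near the rotating solution, $(\phi,W,\varrho)$ are smooth coordinates for $U$. Put

$$\pi_0(\ell)=n_0^T\Big(\sum_j\ell_ja_j\Big)_\xi,\qquad \mathcal L=\{\ell\ge0:\ \pi_0(\ell)\le2\|n_0\|^2\}.$$

For $\ell\ge0$ we have $\pi_0(\ell)\ge\frac12\|n_0\|^2\sum_j\ell_j$. So $\mathcal L$ is compact, convex and bounded uniformly in $N$.

Fix $t_1>0$. Let $r$ be small and $N\ge r^{-4}$, and suppose that

$$\|W(0)\|\le r,\qquad \|\varrho(0)\|\le r^2,\qquad \ell(0)\in\mathcal L .$$

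Compare with the reduced solution that has the same initial $\phi$ and $W$. On $[0,2t_1]$, estimate (16) gives

$$W(t)=e^{Jt}W(0)+O(r^2),\qquad \phi(t)=\phi(0)+\omega t+O(r),\qquad \varrho(t)=O(r^2). \tag{17}$$

It also gives $\int_0^{2t_1}\|\varrho\|\,dt=O(r^4)$. From $\dot\Delta=-\Delta$ we obtain

$$\pi_0(\ell(t))\le(1+e^{-t})\|n_0\|^2+O(r),$$

so $\ell(t)$ stays uniformly bounded.

By the integral bound, $\varrho(t_0)=O(r^4)$ at some $t_0\le t_1/2$. Apply (16) again from $t_0$, with the reduced solution that has the same $\phi$ and $W$ at that time. We conclude that

$$\varrho(t)=O(r^4),\qquad \ell(t)\in\mathcal L\qquad\text{for }t_1/2\le t\le2t_1 . \tag{18}$$

*Step 5: A periodic trajectory.* Take $t_1=2\pi/\omega$ and $e=0$. Consider the compact convex set

$$\|W\|\le r,\qquad \|\varrho\|\le r^2,\qquad \ell\in\mathcal L,\qquad |t-t_1|\le\sqrt r .$$

Start (13) from $(W,\varrho,\ell)$ with $\phi(0)=0$, and define

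$$(W,\varrho,\ell,t)\mapsto\Big(W+(I-e^{Jt_1})^{-1}(W(t)-W),\ \varrho(t),\ \ell(t),\ t-\frac{\phi(t)-2\pi}\omega\Big).$$

This map is continuous. By (17) and (18), its components are $O(r^{3/2})$, $O(r^4)$, an element of $\mathcal L$, and $t_1+O(r)$. For small $r$ it maps the set into itself, so it has a fixed point by Brouwer's theorem.

The fixed point is a periodic solution of (13) along which $\phi$ increases by $2\pi$. Periodicity and $\dot\Delta=-\Delta$ force $\Delta=0$. Take $\lambda_0\equiv0$ and, if $k>0$, take $\Lambda$ larger than the maximum of $|\zeta|+k|z|$ near the rotating solution. Then the conditions of Step 1 hold and all multipliers are non-negative. We have obtained a non-constant periodic trajectory of (3) in $Y$.

*Step 6: An open set.* Let $k=0$, and choose $t_1$ with $\|e^{Jt_1}\|\le\frac12$. Let $\mathcal O$ be the open set of states of (3) with

$$\|W\|<r,\qquad \|\varrho\|<r^2,\qquad \ell>0,\qquad 0<\lambda_0<1/N .$$

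On the rotating solution, $|p_z|<\kappa R$ and $p_\xi=n_0$. For large $N$, this $p$ is therefore a combination of the $a_j$ with positive weights. So $\mathcal O$ is non-empty.

For a trajectory starting in $\mathcal O$, the conditions of Step 1 and the bound $e=O(1/N)$ hold while $x$ stays in a fixed small neighbourhood of $\Gamma$. By (17), it cannot leave that neighbourhood before time $t_1$. By (17) and (18), the time-$t_1$ map sends $\mathcal O$ into itself and increases $\phi$ by $\omega t_1+O(r)$. Hence $x(t)$ stays near $\Gamma$ and $\phi(t)\to\infty$, so the trajectory does not converge. □
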